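# MOMENT OPTIMALITY WITH A PRESCRIBED MEAN: EXACT COMPLEXITY FOR DETERMINISTIC MARKOV POLICIES IN CONTINUOUS TIME

Claude

*Autonomous unpublished manuscript*

Moment optimality ranks policies lexicographically by the signed moments of the discounted return. We study it for finite continuous time Markov decision processes when the mean return, under a positive initial distribution, is prescribed rather than maximized. The data are rational. Policies are deterministic and Markov, and either measurable or piecewise constant. For $n\ge3$ the optimal $n$th moment, whenever it is defined, is computable from the $(n-2)$nd hyperjump of the empty set. One process attains this bound for all $n$ at once. It has a moment optimal policy, but no finite number of moments identifies the optimal policies, and its optimal third moment already decides every sentence of arithmetic. In another process the least variance is attained only by policies that switch infinitely often in bounded time.

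*MSC 2020 subject classifications.* Primary 90C40; Secondary 60J27, 03D55.

*Key words and phrases.* Markov decision processes, moment optimality, prescribed mean, chattering, hyperjump.

## 1. Introduction

Jaquette (1973, 1975) ranks the policies of a discounted Markov decision process by the moments of the return: first a large mean, then a small second moment, then a large third moment, and so on. For finite continuous time processes he found that some stationary policy is at least as good as every piecewise constant one. Finitely many moments single out the best stationary policies, and a finite algorithm produces them.

For almost all reward rates, however, the mean alone determines the optimal policy. The higher moments become important when the mean is prescribed, for example by a target or a cap, because a mean strictly between the extremes is shared by infinitely many policies. We keep Jaquette's processes and his deterministic Markov policies, prescribe the mean, and ask how much each further moment adds to the difficulty of the problem.

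For rational data and a positive initial distribution there is an exact answer. In the worst case, each moment after the second costs one hyperjump. The hyperjump is an operation of computability theory far stronger than passing to the halting problem; one application to the empty set decides every sentence of first order arithmetic. A single finite process realizes the worst case for all moments. In it, Jaquette's stopping rule, which waits until all surviving policies have the same return distribution, never stops.

Among stationary policies with a given mean from each initial state, the variance can be minimized by dynamic programming; see Guo, Ye and Yin (2012) and Guo, Huang and Zhang (2015). Bäuerle, Pitera and Stettner (2026) give a recent treatment of unconstrained moment optimality in discrete time. The closest hardness result known to us is that of Mannor and Tsitsiklis (2011): in discrete time with a finite horizon, it is strongly NP-hard to decide whether a Markov policy has zero variance. Like them, we use zero variance to make choices at different states agree.

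Several other ingredients are borrowed. Computation by colliding particles is the subject of Durand-Lose (2006). Shrinking a computation to fit a bounded interval appears in Asarin and Maler (1998), Bournez (1999) and Brihaye et al. (2011). Recurrence conditions on counter machines are a standard source of $\Sigma^1_1$-hardness, as in Alur and Henzinger (1994). We also use a simple form of the bounded time stamps of Israeli and Li (1993), and Prouhet's identity, for which see Allouche and Shallit (1999). What is new is the realization of these devices by the independent action choices of a Markov policy, and the use of successive moments to iterate the hyperjump within one process.

Section 2 fixes notation, and Section 3 proves the upper bound (Theorem 1). Section 4 describes policies of zero variance and shows that infinitely many switches in bounded time can be necessary (Theorem 2). Section 5 makes such policies run a counter machine. Section 6 shows that the upper bound is attained (Theorem 3).

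## 2. Preliminaries and notation

A *process* has a finite state space, finite action sets $A_i$, reward rates $r(i,a)$, transition rates $q(j\mid i,a)$ with zero row sums, and a discount rate $\alpha>0$. A *policy* is a Lebesgue measurable map $\pi:[0,\infty)\to\prod_iA_i$. It applies the action $\pi_i(t)$ when the state $X(t)$ is $i$. Policies that agree almost everywhere are identified. A policy is *piecewise constant* if it has finitely many switches in each bounded interval. The return is

$$R=\int_0^\infty e^{-\alpha t}\,r\bigl(X(t),\pi_{X(t)}(t)\bigr)\,dt .$$

Given an initial distribution $\nu$, put

$$M_n(i,\pi)=E_i^\pi[R^n],\qquad M_n(\pi)=\sum_i\nu_iM_n(i,\pi),\qquad N_n(\pi)=(-1)^{n+1}M_n(\pi).$$

A *problem* consists of a process, a distribution $\nu$ with all $\nu_i>0$, and a number $\mu$. All numerical data of a problem are rational. A policy is *feasible* if $M_1(\pi)=\mu$.

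We consider two classes of policies: all policies, and the piecewise constant ones. In either class let $\Pi^1$ be the set of feasible policies. For $n\ge2$, as long as $\Pi^{n-1}$ is nonempty, define

$$N_n^*=\sup_{\pi\in\Pi^{n-1}}N_n(\pi),\qquad \Pi^n=\{\pi\in\Pi^{n-1}:N_n(\pi)=N_n^*\}.$$

The members of $\Pi^n$ are *$(n)$ moment optimal*. A policy in every $\Pi^n$ is *moment optimal*.

We identify a real number with its cut, the set of rationals below it. We write $B\le_TB'$ if $B$ is computable with oracle $B'$, and $B\equiv_TB'$ if the converse holds too. A relation is *arithmetical* if it is built from decidable relations by quantifying over integers. It is $\Sigma^1_1$ if it is obtained from an arithmetical relation by existential quantification over sequences of integers.

For $B\subseteq\mathbb N$, fix a standard list of the trees on $\mathbb N$ that are primitive recursive in $B$. Let $H(B)$ be the set of indices of those with an infinite path. This set is Turing equivalent to the *hyperjump* of $B$. Put $H_0=\varnothing$ and $H_{n+1}=H(H_n)$. We use the following facts from Rogers (1967), Chapter 16.

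**(H1)** The relation $e\in H(B)$ is $\Sigma^1_1$ in the pair $(e,B)$. Every set of integers that is $\Sigma^1_1$ relative to $B$ is many-one reducible to $H(B)$. The set $H(B)$ is not computable from $B$.

**(H2)** The $\Sigma^1_1$ relations include the arithmetical ones and the set of true sentences of arithmetic. They are closed under conjunction, disjunction and quantification over integers.

**(H3)** From a $\Sigma^1_1$ definition of $P\subseteq\{0,1\}^{\mathbb N}$ one can compute a decision procedure for a set $\mathcal T$ of words over $\{0,1\}^2$ with the following property. A sequence $\varepsilon$ lies in $P$ if and only if, for some $\eta\in\{0,1\}^{\mathbb N}$ with infinitely many ones, every prefix of $(\varepsilon,\eta)$ lies in $\mathcal T$.

Statement (H3) is Kleene's normal form, with a witness $f$ coded as $0^{f(0)}10^{f(1)}1\cdots$.

## 3. An upper bound for the optimal moments

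Fix a problem. Let $\bar r$ bound $|r(i,a)|$ and let $\Lambda$ bound the total jump rates, both being positive rationals. The policies form a complete metric space under

$$\rho(\pi,\pi')=\int_0^\infty e^{-\alpha t}\,1\{\pi(t)\ne\pi'(t)\}\,dt .$$

Call a policy *simple* if it has finitely many switches, all at rational times. Simple policies are dense. Their moments are explicit integrals of products of matrix exponentials, and can be computed to any given accuracy.

**LEMMA 3.1.** *We have $|M_n(\pi)-M_n(\pi')|\le L_n\rho(\pi,\pi')$, where $L_n=2n\bar r(\bar r/\alpha)^{n-1}(1+\Lambda/\alpha)$.*

**PROOF.** Uniformize both processes with one Poisson process of rate $\Lambda$. They can be coupled to agree until the first Poisson time $\tau$ at which $\pi\ne\pi'$. The returns then differ by at most $2\bar r\rho(\pi,\pi')+2\bar re^{-\alpha\tau}/\alpha$, and $Ee^{-\alpha\tau}\le\Lambda\rho(\pi,\pi')$. Both returns are bounded in absolute value by $\bar r/\alpha$, which gives the claim. ∎

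**LEMMA 3.2.** *Suppose a feasible policy exists. Then a piecewise constant one exists, $N_2^*$ is the same for the two classes, and its cut is computably enumerable.*

**PROOF.** Let $V(t)$ be a bounded Lipschitz vector function. Let $p(t)$ be the state distribution under a policy $\pi'$, so that $p_i(t)\ge\nu_ie^{-\Lambda t}>0$. Differentiating $e^{-\alpha t}p(t)V(t)$ gives

$$M_1(\pi')=\sum_i\nu_iV_i(0)+\int_0^\infty e^{-\alpha t}\sum_ip_i(t)\,G_i(t,\pi_i'(t))\,dt,\tag{3.1}$$

where

$$G_i(t,a)=r(i,a)+\sum_jq(j\mid i,a)V_j(t)+\dot V_i(t)-\alpha V_i(t).$$

Suppose first that $\mu$ is the largest possible mean. Take for $V$ the constant solution of the optimality equation $\max_aG_i(t,a)=0$. By (3.1), the feasible policies are those that use maximizing actions almost everywhere. The simple ones among them are dense among them and can be enumerated. The lemma follows from Lemma 3.1. The smallest possible mean is handled in the same way.

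Now suppose $\mu$ lies strictly between the extremes, and let $\pi$ be feasible. Let $V_i(t)$ be its expected return from state $i$ at time $t$, discounted to time $t$. Then $G_i(t,\pi_i(t))=0$ almost everywhere. Some policy has a larger mean, so by (3.1) some $G_i(\cdot,a)$ is positive on a set of positive measure. Using $a$ in state $i$ on a small part of this set strictly increases the mean. Thus $\pi$ is a limit of policies with mean above $\mu$, and hence of simple policies with mean above $\mu$. The same holds from below.

Conversely, let $\pi^-,\pi^+$ be simple, with $M_1(\pi^-)<\mu<M_1(\pi^+)$. Following $\pi^-$ up to a suitable time and $\pi^+$ afterwards gives a feasible piecewise constant policy within $\rho(\pi^-,\pi^+)$ of $\pi^+$. In either class, therefore, $N_2^*$ is the supremum of

$$N_2(\pi^+)-L_2\rho(\pi^-,\pi^+)$$

over such pairs. These pairs can be enumerated. ∎

**THEOREM 1.** *In every problem, for either class of policies, $N_n^*\le_TH_{n-2}$ for each $n\ge3$ for which $N_n^*$ is defined.*

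**PROOF.** Code a measurable policy as the limit of a sequence of simple policies with $\rho(\pi^k,\pi^{k+1})\le2^{-k}$. Code a piecewise constant policy by an increasing unbounded sequence of real times and the action vectors used between them. In both cases the set of codes is arithmetical. By Lemma 3.1, so is the relation $N_j(\pi)>y$ between a code, an integer $j$ and a rational $y$.

By Lemma 3.2 and induction, $N_2^*,\dots,N_{n-1}^*$ are arithmetical relative to $H_{n-3}$. Now $y<N_n^*$ holds if and only if there is a code of a policy $\pi$ with

$$M_1(\pi)=\mu,\qquad N_j(\pi)=N_j^*\quad(2\le j<n),\qquad N_n(\pi)>y .$$

This condition is $\Sigma^1_1$ relative to $H_{n-3}$, and (H1) applies. ∎

## 4. Piecewise constant policies can miss the optimum

From here on $\alpha=1$, and time is measured by the clock $x=1-e^{-t}\in[0,1)$. The return is the undiscounted integral of the reward rate with respect to $x$. Piecewise constant now means having finitely many switches before each $x<1$.

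An *escort system* is a finite set of *particles*, each with a finite nonempty set of *moves*. A move $(v,D)$ consists of a rational velocity $v$ and a set $D$ of other particles, its *escorts*. A measurable choice of moves $(v_i(x),D_i(x))$ on $[a,1]$ defines the positions

$$z_i(x)=-\int_x^1v_i(y)\,dy .$$

Thus all particles end at the origin. The choice is a *motion* if, for almost every $x$, we have $z_j(x)=z_i(x)$ for all $i$ and all $j\in D_i(x)$.

Two Lipschitz functions have equal derivatives almost everywhere on the set where they agree. In a motion, therefore, an escort almost always has the velocity of the particle it escorts. We use this repeatedly.

The process of an escort system has the particles as states and the moves as actions. The move $(v,D)$ earns reward at rate $-v$ and jumps to each member of $D$ at rate $1$. Call a policy *riskless* if the return from each initial state is almost surely constant.

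**LEMMA 4.1.** *A policy is riskless if and only if it is a motion on $[0,1]$. In that case the return earned after time $x$, starting from state $i$ at time $x$, is almost surely $z_i(x)$.*

**PROOF.** A stay in state $i$ from $y$ to $y'$ earns $z_i(y)-z_i(y')$. Starting from $i$, we therefore have, for every $x<1$,

$$\Bigl|R-z_i(0)-\sum\bigl(z_l(y)-z_k(y)\bigr)\Bigr|\le2\bar r(1-x),\tag{4.1}$$

where the sum is over the jumps $k\to l$ at times $y\le x$. In a motion every term of the sum vanishes almost surely. So $R=z_i(0)$, and the same argument applies from any starting time.

Conversely, let the policy be riskless. For each $x<1$ there is positive probability of no jump before $x$. By (4.1), the constant return from $i$ must be $z_i(0)$. Suppose $j\in D_i$ and $|z_j-z_i|\ge\delta>0$ on a set of positive measure. For all $x$ near $1$ there is positive probability that the only jump before $x$ is from $i$ to $j$, at a time in this set. Then (4.1) gives $\delta\le2\bar r(1-x)$, which is false for $x$ near $1$. ∎

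An *anchor* is a particle whose only move has no escorts. It is an absorbing state, and its return equals its reward rate. The next lemma lets us replace arbitrary starting positions by the origin.

**LEMMA 4.2.** *Let an escort system without anchors and rational numbers $p_i$ be given. One can effectively add particles and moves so that the following correspond one to one:*

- *the motions of the enlarged system on $[0,1]$ in which every particle other than an anchor starts at $0$;*
- *the motions of the given system on $[\frac12,1]$ with $z_i(\frac12)=p_i$.*

*The correspondence is restriction. The remaining choices are the same in all these motions, and switch only at times $\frac14$ and $\frac12$.*

**PROOF.** We show how to replace starting positions $p_i$ at time $b$ by a common starting position $p$ at time $a<b$. Existing anchors are left alone. For every other particle $i$ put

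$$v=\frac{p_i-p}{b-a},\qquad u=-\frac{p_i}{1-b}.$$

Assume that $v$ differs from $u$ and from all velocities available to $i$. Add an anchor $i''$ of velocity $u$ and a carrier $i'$ with the moves $(v,\{i\})$ and $(u,\{i''\})$. Give $i$ the extra move $(v,\{i'\})$.

Consider a motion with $z_i(a)=z_{i'}(a)=p$. The gap $z_{i'}-z_{i''}$ equals $-(v-u)(b-a)$ at time $a$, and its derivative is $v-u$ or $0$. It cannot vanish before $b$. So the carrier uses its first move on $(a,b)$, and the gap vanishes at $b$. The gap is monotone and vanishes at $1$, so the carrier uses its second move on $(b,1)$.

It follows that $i$ has velocity $v$ on $(a,b)$, uses its extra move there, and arrives at $p_i$. After $b$ the extra move is unavailable, since the carrier has velocity $u\ne v$. Conversely, these choices extend every motion that starts from the $p_i$ at time $b$.

Apply this first with $(a,b,p)=(\frac14,\frac12,Y)$ and then with $(a,b,p)=(0,\frac14,0)$. The assumptions on $v$ hold both times if the integer $Y$ is large. ∎

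Particles have no memory. We give them one by letting them exchange escorts. A *shuttle* within an escort system consists of a *head* $h$, *markers* $j$, and a *tag* $(j,\sigma)$ for each marker $j$ and each *label* $\sigma$ in a finite set $\Sigma_j$. Certain tuples $\gamma\in\prod_j\Sigma_j$ are declared *legal*. The moves are as follows.

- The head has one move $(w(\gamma),D(\gamma))$ for each legal $\gamma$, where $D(\gamma)=\{(j,\sigma):\sigma\ne\gamma_j\}$. The speed $|w(\gamma)|$ does not depend on $\gamma$.
- Each move of marker $j$ is slower than the head, and has exactly one of the tags $(j,\sigma)$ among its escorts.
- Each tag has the moves $(v,\varnothing)$ for all integers $|v|\le4$.

To *start with the tuple $\gamma$* is to place each tag $(j,\gamma_j)$ at its marker and all other tags at the head.

**LEMMA 4.3.** *In a motion, let $\gamma(x)$ be the tuple used by the head.*

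(a) *For almost every $x$, marker $j$ is escorted by the tag $(j,\gamma_j(x))$.*

(b) *On an interval where the head does not meet marker $j$, the label $\gamma_j$ is almost everywhere constant. It is the label of the tag located at that marker.*

(c) *Strictly between any two meetings with the same marker, the head meets another marker.*

**PROOF.** A tag in $D(\gamma(x))$ has the speed of the head, so it cannot escort its marker. This proves (a).

By (a) and continuity, each tag $(j,\sigma)$ is at all times located at the head or at marker $j$. While these two are apart it cannot pass from one to the other. This proves (b).

The times of meeting marker $j$ form a closed set, which is null because the speeds differ. If (c) failed, there would be two meetings with $j$ with no meeting at all between them. By (b), the velocity of the head would be constant between them. Then $z_h-z_j$ would be strictly monotone there, a contradiction. ∎

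The proof is local. If the head and markers have additional moves, the lemma holds on any interval where those moves are not used.

A *rattle* is a shuttle with two markers $g,f$, each with labels $0,1$. All four tuples are legal. The head has velocity $4$ when the labels agree and $-4$ otherwise. As long as $z_g<z_f$, the head can bounce between the markers, exchanging tags with the marker at each meeting. It bounces finitely often on any compact interval where $z_g<z_f$.

**COROLLARY 4.4.** *Suppose that in a motion $z_g\le z_f$ on $[a,b]$, and that the head of the rattle lies in $[z_g,z_f]$ at times $a$ and $b$. Then it lies there throughout $[a,b]$, and $z_g,z_f$ do not agree on any subinterval of positive length.*

**PROOF.** A maximal interval on which the head is beyond one of the markers would contradict Lemma 4.3(c). If the markers agreed on an interval, the head would have their speed there. ∎

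We can now exhibit chattering of the kind found by Fuller (1963) in deterministic control.

**THEOREM 2.** *There is a problem in which the class of all policies contains a moment optimal policy, and every $(2)$ moment optimal policy in that class has infinitely many switches during $0\le t\le\log4$. The piecewise constant class contains no $(2)$ moment optimal policy.*

**PROOF.** Take a rattle in which $g$ has the moves $(1,\{(g,\sigma)\})$ and $f$ has the moves $(-1,\{(f,\sigma)\})$. Give each of $g,f,h$ an additional move of velocity $0$, escorted by all six other particles. At time $\frac12$ place $g,h,f$ at $-\frac14,0,\frac14$, and start with the tuple $(0,0)$.

There is a motion in which the head bounces until the markers meet at time $\frac34$, after which everything rests at the origin.

In any motion the additional moves are unavailable until the markers meet. So they meet at the origin at time $\frac34$. Since $z_g$ is nondecreasing and ends at $0$, marker $g$ rests from then on, and all particles are with it. By Corollary 4.4,

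$$|z_h(x)|\le\tfrac34-x\qquad(\tfrac12\le x\le\tfrac34).$$

The head has speed $4$ on this interval, so its velocity is not constant on any interval ending at $\frac34$. Clock time $\frac34$ is $t=\log4$.

Apply Lemma 4.2 and choose any positive rational $\nu$. Let $\mu=\sum\nu_ir_i$, summed over the anchors, where $r_i$ is the reward rate of anchor $i$. Every policy has $M_2\ge\sum\nu_ir_i^2$. Equality holds exactly when the return from every other state is almost surely zero. By Lemmas 4.1 and 4.2, this happens exactly for the extensions of the motions just described. They are feasible and have a common return distribution, so they are moment optimal. The last assertion follows from Lemma 3.2. ∎

## 5. Riskless policies can run a counter machine

A *counter machine* has finitely many control states, one of them initial, and $K\ge1$ counters that start at zero. Each of its finitely many transitions specifies a source state, a target state, which counters must be zero and which positive, and an increment $c_j\in\{-1,0,\dots,4\}$ for each counter. Only a positive counter may be decreased. A transition may carry any of the marks *pulse*, *shrink* and *accept*.

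A *run* is an infinite sequence of steps, each taking an enabled transition. It is *accepting* if infinitely many steps are marked accept. We group the steps into *epochs* $E=0,1,\dots$, with epoch $E$ consisting of steps numbered $1,\dots,E+1$. A machine is *paced* if, in every run, the first step is marked accept and the shrink marks fall exactly on the last steps of the epochs.

Let $\omega(i)$ be the number of ones in the binary expansion of $i$.

**LEMMA 5.1.** *Let $P\subseteq\{0,1\}^{\mathbb N}$ be $\Sigma^1_1$, and let $m_0,m_1,\ldots\ge3$ be a computable sequence of integers. One can construct a paced machine and computable sequences of positive integers $E_k,T_k$, with $E_{k+1}\ge2E_k$ and $E_k\ge2^{m_k}T_k$, having these properties.*

(a) *Each run has an output $\varepsilon\in\{0,1\}^{\mathbb N}$, in the following sense. Its pulse steps are exactly the steps $(i+1)T_k$ of the epochs $E_k$ with $0\le i<2^{m_k}$ and $\omega(i)\equiv\varepsilon_k\pmod 2$.*

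(b) *The outputs of accepting runs are exactly the members of $P$.*

**PROOF.** The machine is the product of a clock, a master and a guesser. They have separate counters and step simultaneously. Each may read the transitions being taken by those listed before it.

The *clock* moves one unit per step from a source counter to a target counter. When it finds the source at zero, it instead adds one to the target, exchanges the roles of the counters, and marks the step shrink. This marks the ends of the epochs. A second pair of counters is operated in the same way, but only at shrink steps, and with two units added for each unit removed. Its exchanges announce the epochs $1,3,7,15,\dots$.

Take $\mathcal T$ from (H3). Number the words of length $k$ from $0$ to $4^k-1$ by reading them in base $4$. The *master* is a deterministic counter machine, and so can evaluate any computable function (Minsky (1967)). In round $k=0,1,\dots$ it does the following.

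1. For $W=0,\dots,4^k-1$ it reports whether word $W$ of length $k$ is in $\mathcal T$. It then reports the end of the list.
2. It makes a trial pass through a loop that computes the parities of $\omega(0),\dots,\omega(2^{m_k}-1)$. It sets $T_k$ to two more than the number of steps taken, and loads $T_k-1$ into a timer.
3. It waits for $2^{m_k}T_k$ shrink marks, and then for the start of an announced epoch. This is epoch $E_k$.
4. It repeats the loop, reporting the parity of $\omega(i)$ at step $(i+1)T_k$. The timer identifies these steps by passing its units back and forth between two counters.

The clock and master do not depend on the guesser. Hence $E_k$ and $T_k$ are computable, are the same in all runs, and satisfy the stated inequalities.

The *guesser* starts round $k$ with the number $W_k$ of the word $(\varepsilon_0,\eta_0)\cdots(\varepsilon_{k-1},\eta_{k-1})$ in one counter and zero in another. At each answer in the list, if the first counter is positive, it subtracts $1$ from it and adds $4$ to the second. The first answer that finds the first counter at zero concerns $W_k$. If that answer is negative, no transition is enabled. Otherwise the guesser waits for the end of the list. It then chooses $(\varepsilon_k,\eta_k)$ freely, adds the corresponding digit to the second counter, and exchanges the roles of the counters. It marks this step accept if $\eta_k=1$. It keeps $\varepsilon_k$ in its control state, and marks a step pulse when the master reports that parity.

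Finally, mark the first step accept. The runs correspond to the pairs $(\varepsilon,\eta)$ all of whose prefixes lie in $\mathcal T$. Thus (a) holds, and (b) follows from (H3). ∎

Fix a paced machine, and put

$$C=\tfrac23(13K+8),\qquad \ell_E=\frac{3\cdot2^{-E}}{24C+11},\qquad x_E=1-\bigl((2E+4)C+2\bigr)\ell_E .$$

Then

$$x_0=\tfrac12-\tfrac16\ell_0,\qquad x_{E+1}-x_E=\bigl((E+1)C+1\bigr)\ell_E .\tag{5.1}$$

The *slot* of step $i$ of epoch $E$ is the open interval of length $2\ell_E$ that ends at $x_E+iC\ell_E$. The slots are disjoint.

We first describe the intended paths of a head and of markers $b,e,0,1,\dots,K$. Afterwards we construct a shuttle that enforces them. Choose rationals

$$\tfrac12\ell_0<\theta_0<\theta_1<\dots<\theta_K<\ell_0 .$$

At time $\frac12$ place $b$ at $0$, the head at $\frac12\ell_0$, marker $j$ at $\theta_j$, and $e$ at $\ell_0$.

The intended paths are given by a finite directed graph whose vertices we call *stops*. A stop $p$ specifies a marker $j(p)$, a head velocity $w(p)=\pm3$, and a velocity $u_j(p)\in\{-1,0,1\}$ for every marker. Each edge $p\to p'$ will satisfy

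$$j(p')\ne j(p),\qquad u_j(p')=u_j(p)\quad\text{for } j\ne j(p').\tag{5.2}$$

An *execution* is a path $p_0,p_1,\dots$ from the initial stop, with times $\frac12=y_0<y_1<\cdots$. During the *flight* that begins at $y_n$, the head and markers have the velocities specified by $p_n$. For $n\ge1$ the head must be at marker $j(p_n)$ at time $y_n$.

The graph is assembled from five routines. In the table, a stop is named by its marker. A superscript $-$, $+$ or $0$ changes that marker's velocity to $-1$, $1$ or $0$. The head leaves $b$ with velocity $3$, leaves $e$ with velocity $-3$, and keeps its velocity at the other markers. Each routine begins and ends with all markers at rest and with the head and $b$ at the origin. At its beginning, $e$ is at some $\ell>0$ and the markers $0,\dots,K$ are in $(0,\ell)$.

| Routine | Stops | Duration | Effect |
|---|---|---|---|
| idle | $e,\ b$ | $2\ell/3$ | none |
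| test$(i,j)$ | $i,\ j,\ e,\ b$ | $2\ell/3$ | none; can be completed if and only if $z_i<z_j$ |
| halve$(j)$ | $e,\ j^-,\ b,\ j^0,\ e,\ b$ | $4\ell/3$ | halves $z_j$ |
| shrink | $e^-,\ b,\ e^0,\ b$ | $\ell$ | halves $\ell$ |
| pulse | $e,\ b^-,\ e,\ b^+,\ e,\ b^0$ | $8\ell/3$ | $b$ is away from $0$ for the last $2\ell$ units of time |

To check the table, suppose a marker is set moving inward at position $z$. After time $z/2$ it is at $z/2$. So is the head, which has travelled $3z/2$ by way of the origin. In a pulse, $b$ travels from $0$ to $-\ell$ while the head travels $3\ell$ by way of $e$. The return trip is the reverse of this.

For each control state introduce a stop at $b$ with all markers at rest. The stop of the initial state is $p_0$. For each transition, join the stop of its source to that of its target by a separate chain of routines, in this order:

1. For $j=1,\dots,K$, use test$(0,j)$ if counter $j$ must be zero, and test$(j,0)$ if it must be positive.
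2. Use halve$(0)$ twice.
3. For $j=1,\dots,K$, use halve$(j)$ exactly $2+c_j$ times and idle $2(4-c_j)$ times.
4. Use pulse if the transition is so marked. Otherwise use idle four times.
5. Use shrink if the transition is so marked.

**LEMMA 5.2.** (a) *The infinite executions correspond one to one to the runs. In each of them $y_n\to1$, all positions tend to $0$, and $b$ is away from the origin exactly during the slots of the pulse steps.*

(b) *If the last flight of a finite execution is continued indefinitely, the head never meets two markers at once.*

**PROOF.** By (5.1), the first flight proceeds as though the head had left $b$ at time $x_0$. Between routines, marker $j$ is at $\theta_j2^{-n_j}$, where $n_j$ counts its halvings. Each chain halves every such marker before it shrinks $\ell$. So these markers remain in $(0,\ell)$.

Suppose that at the start of a chain counter $j$ holds $n_j-n_0$, as it does initially. Since $\theta_0<\theta_j<2\theta_0$, we have $z_0<z_j$ if the counter is zero and $z_j<z_0$ otherwise. Hence the chain can be completed exactly when its transition is enabled, and then in only one way. It changes $n_j-n_0$ by $c_j$. Parts 1 to 4 take time $C\ell$, and part 5, if present, takes time $\ell$. By (5.1), epoch $E$ begins at $x_E$. This proves (a).

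During a flight at most one marker moves. Marker $b$ rests only at $0$, marker $j$ only at points $\theta_j2^{-n}$, and $e$ only at points $\ell_02^{-n}$. These sets are disjoint. A flight that starts at a moving marker never meets it again. Any other flight with a moving marker meets it once, at its next resting place or, in a pulse, at $-\ell$. No other marker is there. This proves (b). ∎

We now construct the shuttle. A label of marker $j$ is a pair $(p,\beta)$, where $p$ is a stop with $j(p)=j$ and $\beta$ assigns a bit to each other marker. For each such label $\sigma$, marker $j$ has the move $(u_j(p),\{(j,\sigma)\})$.

The bits record which markers were visited last. Order the markers arbitrarily, and consider a tuple with entries $(p^j,\beta^j)$. For $i$ preceding $j$, call $i$ *newer* than $j$ if $\beta^i(j)=\beta^j(i)$. Otherwise call $j$ newer than $i$. The tuple is legal if there are distinct markers $i,i'$ such that

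- $i$ is newer than all other markers, and $i'$ is newer than all others except $i$;
- $p^{i'}\to p^i$ is an edge;
- $u_j(p^j)=u_j(p^i)$ for every marker $j$.

We then call $p^i$ the *current stop* of the tuple, and give the head the velocity $w(p^i)$.

To obtain an initial tuple, include in the graph an auxiliary stop for each marker other than $b$, with all marker velocities zero. Add an edge from the auxiliary stop of $e$ to $p_0$. No execution reaches these stops. There is now a legal tuple with current stop $p_0$, and we start with it at time $\frac12$.

**LEMMA 5.3.** *In every motion of this shuttle from its starting positions, the head and markers follow an infinite execution. During each flight, its stop is the current stop of the tuple in use. Conversely, every infinite execution arises from a piecewise constant motion.*

**PROOF.** Let $\gamma$ be legal with current stop $p$, and let $j\ne j(p)$. We make two observations.

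First, suppose a legal tuple $\gamma'$ differs from $\gamma$ only at $j$. In $\gamma'$, marker $j(p)$ is still newer than every other marker except possibly $j$. Either it is the newest, or $j$ is the newest and $j(p)$ comes second. So the current stop of $\gamma'$ is $p$ or a successor of $p$ at marker $j$.

Second, let $p'$ be a successor of $p$ at marker $j$. Give $j$ the stop $p'$, with bits that make it newer than all other markers. By (5.2), the resulting tuple is legal, with current stop $p'$.

By the second observation, any infinite execution can be carried out by exchanging one tag at each stop. By Lemma 5.2(a) the result is a piecewise constant motion, since all positions tend to $0$ as $x\to1$.

Now take any motion. By Lemma 4.3(b) it begins with the initial tuple. Suppose it has followed a finite execution up to a time $x<1$. Suppose also that just after $x$ the head meets no marker, and uses a constant tuple whose current stop $p$ is the last stop of that execution. Let $x'$ be the time of the next meeting with a marker. It exists because all particles meet at time $1$. The tuple is constant on $(x,x')$, so the flight of $p$ continues until $x'$.

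By Lemma 5.2(b), the head meets just one marker $j$ at $x'$. In particular $x'<1$. Also $j\ne j(p)$, because the head has been moving away from $j(p)$. Near $x'$ the other markers are not met, so their labels stay fixed. By Lemma 4.3(c), the head does not meet $j$ again immediately after $x'$. It therefore uses a constant legal tuple just after $x'$. By the first observation, either the flight of $p$ continues or the execution gains a stop.

Within one flight the head meets each marker at most once. There is always another meeting, so every flight ends in a new stop. The execution is therefore infinite, and by Lemma 5.2(a) it covers all of $[\frac12,1)$. ∎

It remains to enforce acceptance. We add a particle that must keep moving until the end, and that can move only during accept steps.

In each chain marked accept, call the first stop at $e$ *open*. Its flight takes the head from $e$ to the origin. Add a rattle, with its own head and tags. Its marker $g$ has the moves $(0,\{(g,\sigma)\})$. Its marker $f$ has the moves

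$$(0,\{(f,\sigma)\})\qquad\text{and}\qquad\bigl(-3,\{(f,\sigma)\}\cup D(\gamma)\bigr),$$

where $\gamma$ ranges over the legal tuples of the main shuttle with an open current stop. At time $\frac12$ place $g$, the new head and $f$ at $0$, $\frac14\ell_0$ and $\frac12\ell_0$, and start with the tuple $(0,0)$. The combined system has no anchors.

**LEMMA 5.4.** *Every motion of the combined system from its starting positions carries out an accepting run. Every accepting run is carried out by a piecewise constant motion.*

**PROOF.** In a motion $z_g=0$, and $z_f$ is nonincreasing with $z_f(1)=0$. By Corollary 4.4, $z_f(x)>0$ for every $x<1$. So $f$ moves on a set of positive measure in every interval $(x,1)$. At almost every time when it uses a move belonging to $\gamma$, the tags in $D(\gamma)$ have speed $3$ and cannot escort their markers. By Lemma 4.3(a), the main head is then using $\gamma$. Open flights therefore occur arbitrarily near time $1$, and the run is accepting.

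Conversely, take an accepting run and its motion from Lemma 5.3. In each open flight let $f$ join the main head as it passes. Let $f$ stop at a positive position smaller than the position of $e$ at the next open flight. This can be done at the first open flight because the first step is marked accept, and at later ones by induction. Then $z_f$ stays positive and tends to $0$. The head of the rattle bounces between $g$ and $f$, finitely often before each $x<1$, and its position also tends to $0$. ∎

## 6. The upper bound is attained

We add one state whose higher moments record the pulses. The pulses for bit $k$ are arranged so that the value of this bit is invisible to all moments of order below $m_k$.

**LEMMA 6.1.** *Let $P$ and $(m_k)$ be as in Lemma 5.1. One can construct a problem, a rational $v$, computable reals $b_n$, and a computable array of rationals $a_{nk}$ $(n\ge3,\ k\ge0)$ with the following properties.*

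(a) *Every policy has $M_2(\pi)\ge v$. If equality holds, then $\pi$ is feasible.*

(b) *For each $\varepsilon\in P$ there is a piecewise constant policy $\pi$ with $M_2(\pi)=v$ and*

$$N_n(\pi)=b_n+\sum_ka_{nk}\varepsilon_k\qquad(n\ge3).\tag{6.1}$$

(c) *For each policy with $M_2(\pi)=v$ there is an $\varepsilon\in P$ such that either (6.1) holds or $N_3(\pi)<b_3+\sum_ka_{3k}\varepsilon_k$.*

(d) *We have $a_{nk}=0$ for $n<m_k$ and $a_{nk}>0$ for $n\ge m_k$. There is a $k_0$ such that $a_{nk}\ge4\sum_{l>k}a_{nl}$ whenever $k\ge k_0$ and $n\ge m_k$.*

**PROOF.** Take the machine of Lemma 5.1, form the system of Lemma 5.4, and enlarge it by Lemma 4.2. Add four anchors with reward rates $-2,-1,0,1$. To the resulting process add a state $o$ with reward rate zero and two actions.

- Action $0$ jumps to the new anchors with reward rates $-2,1,0$ at the rates $\frac1{12},\frac16,\frac34$.
- Action $1$ jumps to the new anchors with reward rates $-1,1$ at rate $\frac14$ each, and to the marker $b$ at rate $\frac12$.

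Let $\nu$ be uniform. With sums over all anchors, put

$$\mu=\sum\nu_ir_i,\qquad v=\sum\nu_ir_i^2+\nu_o/6 .$$

Both actions leave $o$ at total rate $1$, so the clock time $x$ of departure is uniform on $(0,1)$. Let $R_b(x)$ be the return earned after time $x$ when starting from $b$ at that time. Given $x$, the $n$th moment of the return from $o$ under the two actions is, respectively,

$$\frac{(-2)^n+2}{12}(1-x)^n\qquad\text{and}\qquad\frac{(-1)^n+1}{4}(1-x)^n+\frac12E[R_b(x)^n].\tag{6.2}$$

The two coefficients of $(1-x)^n$ both equal $0$ for $n=1$ and $\frac12$ for $n=2$. Hence $M_2(o,\pi)\ge\frac16$ and $M_2(\pi)\ge v$. By Lemma 4.1, equality holds exactly when the following two conditions are met:

- the particles follow a motion in which all but the anchors start at $0$;
- the set $U$ of times at which $o$ uses action $1$ lies in $\{z_b=0\}$, up to a null set.

Such a policy has mean $\mu$. This proves (a).

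For such a policy and $n\ge3$, (6.2) gives

$$N_n(\pi)=b_n'+\nu_od_n\int_U(1-x)^n\,dx,\tag{6.3}$$

where $b_n'$ is a rational constant, $d_n=(2^n-2)/12$ for odd $n$, and $d_n=(2^n-4)/12$ for even $n$. In particular $d_n>0$.

By Lemma 5.4 the motion carries out an accepting run. Its output $\varepsilon$ lies in $P$, and every $\varepsilon\in P$ is obtained from a piecewise constant motion. Let $I_{ki}$ be the slot of step $(i+1)T_k$ of epoch $E_k$. Before time $\frac12$ the path of $b$ is the same in all these motions. Afterwards $z_b\ne0$ exactly on those $I_{ki}$ with $i<2^{m_k}$ and $\omega(i)\equiv\varepsilon_k\pmod2$.

If $U=\{z_b=0\}$ up to a null set, then (6.3) becomes (6.1), with

$$a_{nk}=\nu_od_n\sum_{i<2^{m_k}}(-1)^{\omega(i)}\int_{I_{ki}}(1-x)^n\,dx .$$

The constant $b_n$ is the value of (6.3) when the slots with even $\omega(i)$ are the excluded ones. It is computable, because the slots have computable rational endpoints and those from epoch $E$ onward lie in $(x_E,1)$. Any essentially smaller $U$ gives a strictly smaller $N_3$. This proves (b) and (c).

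For (d), fix $k$ and write $m=m_k$, $\ell=\ell_{E_k}$ and $\Delta=T_kC\ell\ge\ell$. Then $I_{ki}=I_{k0}+i\Delta$. Taking successive differences with steps $\Delta,2\Delta,\dots,2^{m-1}\Delta$ gives Prouhet's identity, for smooth $\varphi$, in the form

$$\sum_{i<2^m}(-1)^{\omega(i)}\varphi(x+i\Delta)=(-1)^m\int_0^\Delta\!\cdots\!\int_0^{2^{m-1}\Delta}\varphi^{(m)}(x+y_1+\dots+y_m)\,dy_m\cdots dy_1 .$$

Take $\varphi(x)=(1-x)^n$. The right side vanishes if $n<m$. If $n\ge m$ and $x\in I_{k0}$, the argument of $\varphi^{(m)}$ is at most $1-\ell$, so the right side is at least $\Delta^m\ell^{n-m}\ge\ell^n$. Integrating over $I_{k0}$ gives

$$a_{nk}\ge\nu_od_n\ell^{n+1}\qquad(n\ge m).$$

On the other hand, with $E=E_{k+1}$,

$$\sum_{l>k}a_{nl}\le\nu_od_n\int_{x_E}^1(1-x)^n\,dx\le\tfrac14\nu_od_n(1-x_E)^{n+1}.$$

Since $E\ge2E_k$, we have $1-x_E\le\ell\,2^{-E/2}\bigl((2E+4)C+2\bigr)$. This is at most $\ell$ for all large $k$, which proves (d). ∎

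The main result follows by choosing $P$ so that each lexicographic maximization produces the next hyperjump.

**THEOREM 3.** *There is one problem with all of the following properties.*

(a) *Some piecewise constant policy is moment optimal in the class of all policies.*

(b) *For either class, $N_n^*\equiv_TH_{n-2}$ for every $n\ge3$.*

(c) *For every $n\ge2$, some piecewise constant policy is $(n)$ moment optimal but not $(n+1)$ moment optimal, in both classes.*

**PROOF.** Fix a computable bijection $(j,l)\mapsto\langle j,l\rangle$ from the pairs with $j\ge1$, $l\ge0$ onto $\mathbb N$. Put $m_{\langle j,l\rangle}=j+2$. Identify a sequence $\varepsilon$ with the sets $B_j=\{l:\varepsilon_{\langle j,l\rangle}=1\}$, and put $B_0=\varnothing$. Let

$$P=\{\varepsilon:B_j\subseteq H(B_{j-1})\text{ for all }j\ge1\}.$$

This set is $\Sigma^1_1$ by (H1) and (H2). Apply Lemma 6.1, and denote the right side of (6.1) by $N_n(\varepsilon)$. The sequence $\varepsilon^*$ given by $B_j=H_j$ lies in $P$. Let $\pi^*$ be a policy provided for it by Lemma 6.1(b).

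Let $\varepsilon\in P$ differ from $\varepsilon^*$, and let $j$ be the first index with $B_j\ne H_j$. Then $B_j$ is a proper subset of $H(H_{j-1})=H_j$. By Lemma 6.1(d),

$$N_n(\varepsilon)=N_n(\varepsilon^*)\quad(3\le n\le j+1),\qquad N_{j+2}(\varepsilon)<N_{j+2}(\varepsilon^*).\tag{6.4}$$

Together with Lemma 6.1(a) and (c), this shows that $\pi^*$ is moment optimal among all policies. This proves (a), and gives $N_n^*=N_n(\varepsilon^*)$ in both classes.

For (c), take $B_j=H_j$ for $j\le n-2$ and $B_j=\varnothing$ for larger $j$. This sequence lies in $P$. Since $H_{n-1}$ is nonempty, (6.4) applies with $j=n-1$, and Lemma 6.1(b) supplies the policy.

For (b), Theorem 1 gives $N_n^*\le_TH_{n-2}$. For the reverse reduction we recover from $N_n^*$, in increasing order of $k$, all bits $\varepsilon_k^*$ with $m_k\le n$. The finitely many bits with $k<k_0$ are built into the algorithm. Suppose $k\ge k_0$, $m_k\le n$, and the earlier bits with nonzero coefficients are known. We can then approximate

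$$N_n^*-b_n-\sum_{l<k}a_{nl}\varepsilon_l^*=\sum_{l\ge k}a_{nl}\varepsilon_l^*$$

to any accuracy. This number is at least $a_{nk}$ if $\varepsilon_k^*=1$, and at most $a_{nk}/4$ otherwise. So we can determine $\varepsilon_k^*$. The bits with $m_k=n$ describe $H_{n-2}$. ∎

**COROLLARY 6.2.** *In the problem of Theorem 3, the truth of any sentence of first order arithmetic can be decided from $N_3^*$. No moment optimal policy is computable from any $H_n$, in the sense of approximation by simple policies to a given accuracy in $\rho$.*

**PROOF.** The first assertion follows from (H1) and (H2). If a moment optimal policy were computable from $H_n$, then by Lemma 3.1 its moment $N_{n+3}^*$ would be too. This would give $H_{n+1}\le_TH_n$, contrary to (H1). ∎

Theorems 2 and 3 also hold under two other ways of prescribing the mean. One may impose the cap $M_1(\pi)\le\mu$ and rank all moments, beginning with the first. This selects the same policies, because $\mu$ is attainable. One may instead prescribe the mean from every initial state and compare vectors of moments, as Jaquette does. Prescribe $r_i$ at the anchors and $0$ elsewhere. In our examples the policies of least $M_2$ have these means and minimize every $M_2(i,\cdot)$. Their higher moments can differ only at $o$, so the optimal policies are again the same.

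The constructions rely on exact ties and on the restriction to deterministic Markov policies. They leave open the complexity of the optimal moments when policies may randomize or use the history.
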